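# Minimal Revision Learns More from Non-Total Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Baccini, Christoff, Gierasimczuk and Verbrugge characterised the total priors from which minimal revision identifies a finite epistemic space. For conditioning and lexicographic upgrade, their characterisation covers arbitrary preorders. We show that the result for minimal revision has no such extension, for learning from sound and complete data. Firstly, non-total priors make the method strictly stronger. For infinitely many $n$, there is a space of $n$ worlds in which one partial order identifies every world, while each total prior identifies only $O(\sqrt{n\log n})$ of them. This is optimal up to a factor of order $\sqrt{\log n}$. Secondly, on finite spaces, deciding whether a given preorder succeeds is coNP-complete, and deciding whether some preorder succeeds is $\Sigma^p_2$-complete. On countable spaces these problems are $\mathbf{\Pi}^1_1$-complete and $\mathbf{\Sigma}^1_2$-complete. Hence no Borel tell-tale criterion describes the successful preorders, and unless NP = coNP no efficiently checkable one does so on finite spaces.

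## 1 Introduction

Inquiry seldom starts from a complete ranking of the hypotheses. Think of a physician with eight diagnoses in mind. She finds one of them more plausible than a second, which predicts the same findings and a few more, and she has no view on any other pair. The standard semantics of belief revision has no room for this state of mind, because it asks for a *total* plausibility order. Ties in such an order are transitive, so completing her ranking forces her to adopt further strict preferences. Can these extra commitments keep her from the truth?

For *conditioning* and *lexicographic upgrade* they need not: every learnable space can be learned by these methods from a suitable total prior [3, 4]. Boutilier's *minimal revision* [7] is a weaker learner [4, 14], and Baccini, Christoff, Gierasimczuk and Verbrugge [2] recently examined what it can still do. They showed that it learns every finitely identifiable space. They also characterised its appropriate priors by tell-tale sets, for finite spaces and total preorders [2, Th. 3]. Their characterisation for the two stronger methods needs neither restriction [2, Th. 4]. We ask what happens to minimal revision when totality is dropped.

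Revision of partially ordered states has been studied axiomatically [6, 12, 16], but we know of no work on the learning power of minimal revision from such states. Known hardness results for iterated revision, such as [15], concern inputs described by formulas, whereas our finite spaces are listed explicitly. The arithmetical complexity of learnability by computable learners was studied in [5]. As in [2], we put no computability constraint on the learner.

Section 2 fixes the framework. In Section 3 we show that: a single strict comparison can let minimal revision learn a space that it learns from no total prior (Section 3.1); in some finite spaces, every total prior misses almost all the worlds that one non-total prior identifies (Section 3.2); finding an appropriate preorder can encode a quantified Boolean formula (Section 3.3); the appropriate preorders therefore admit no Borel tell-tale criterion, nor an efficient one on finite spaces unless NP = coNP (Section 3.4). Section 4 compares these results with those for the stronger methods, and Section 5 concludes.

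## 2 Background and Preliminary Definitions

We work in the framework of [4], as presented in [2]. An agent receives one true observation at a time, revises her plausibility order, and conjectures its most plausible worlds.

**Definition 1** ([4]). An **epistemic space** is a pair $\mathbf S=\langle S,O\rangle$, where $S$ is an at most countable set of worlds and $O\subseteq\mathcal P(S)$ is an at most countable set of observables. We write $O_s=\{p\in O: s\in p\}$, and require that $O_s\neq O_t$ whenever $s\ne t$.

We assume throughout that each $O_s$ is non-empty.

**Definition 2.** A **prior** is a reflexive and transitive relation $\preceq$ on $S$. It is **total** if any two worlds are comparable. We write $s\prec t$, read "$s$ is more plausible than $t$", if $s\preceq t$ and $t\not\preceq s$. For $X\subseteq S$, $\min_\preceq X$ is the set of $s\in X$ such that no $t\in X$ has $t\prec s$.

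**Definition 3** ([4]). A **data sequence** is a finite sequence of observables, and a **data stream** is an infinite one. It is **sound** for $s$ if all its entries belong to $O_s$, and **complete** for $s$ if every member of $O_s$ occurs in it.

A revision method turns a prior and a data sequence $\sigma$ into a new preorder. The set of minimal worlds of that preorder is the agent's **conjecture** after $\sigma$. Success means identification in the limit [11].

**Definition 4** ([2, 4]). Fix a revision method. A prior **identifies** $s$ if, on every sound and complete stream for $s$, the conjecture equals $\{s\}$ from some point on. The prior is **appropriate** for $\mathbf S$ if it identifies every world.

## 3 Learning with Minimal Revision from Non-Total Priors

The usual definition of minimal revision makes no use of totality, so we apply it unchanged.

**Definition 5** (Minimal Revision, [7]; [2, Def. 12]). Let $M=\min_\preceq p$. Revising $\preceq$ by $p$ via **mini** makes every world in $M$ strictly more plausible than every world outside $M$. The order within $M$, and the order within $S\setminus M$, stay as they were.

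In this section the method is always **mini**. Given a prior $\preceq$, we write $m(p)=\min_\preceq p$, and say that $p$ **favours** $s$ if $s\in m(p)$. Note that $m$ always refers to the prior, never to a revised order. Proofs not given in the text are in the Appendix.

**Definition 6.** The set $P$ of **promoted** worlds is initially empty. An occurrence of $p$ in the data is **fresh** if $p$ is disjoint from the current $P$, and in that case $m(p)$ is added to $P$. Otherwise $p$ is **blocked**, and $P$ does not change.

Since $P$ only grows, a blocked observable stays blocked.

**Lemma 1.** *After any data sequence, $P$ is partitioned into non-empty layers $A_1,\dots,A_r$, where $r\geq 0$, such that:*

1. *each layer is strictly more plausible than the later layers and than $S\setminus P$;*
2. *within each layer, and within $S\setminus P$, the order is that of the prior;*
3. *no layer contains two strictly ordered worlds.*

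*A fresh $p$ moves $m(p)$ to the front. A blocked $p$ moves $p\cap A_i$ to the front, where $A_i$ is the first layer that meets $p$. The conjecture is $A_1$ if $P\neq\emptyset$, and $\min_\preceq S$ otherwise.*

*Proof.* By induction on the sequence. A fresh $p$ lies in $S\setminus P$, which still carries the prior order, so its minimal worlds are $m(p)$. For a blocked $p$, the minimal worlds are $p\cap A_i$, by 1 and 3. In both cases the set that is moved, if non-empty, becomes a new first layer satisfying 2 and 3. All other comparisons are preserved, and emptied layers are dropped. ∎

The next lemma adapts to preorders the reasoning behind [2, Lemma 3 and Th. 3].

**Lemma 2.** *Let $(a_0,a_1,\dots)$ be a sound stream for $s$.*

*(i) If $a_n$ is fresh and favours $s$, then for each $k\ge n$ the conjecture after $a_k$ is $m(a_n)\cap a_{n+1}\cap\dots\cap a_k$.*

*(ii) If no observable favouring $s$ occurs fresh, then $s$ belongs to no conjecture.*

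*Proof.* (i) After $a_n$, the first layer is $m(a_n)$ and contains $s$. Each later observation contains $s$, so by Lemma 1 it replaces the first layer by its intersection with that layer.

(ii) The world $s$ is never promoted. Also $s\notin\min_\preceq S$, since otherwise $a_0$ would be fresh and favour $s$. By Lemma 1, every conjecture is either a subset of $P$ or equal to $\min_\preceq S$. ∎

Two consequences will be used often. A world $s$ with $\{s\}\in O$ is identified by every prior. A world in $\min_\preceq S$ is promoted by the first observation of any stream that is sound for it.

**Lemma 3.** *If $\preceq$ identifies $t$, and $O_t\subseteq O_s$ for some $s\ne t$, then no observable in $O_t$ favours $s$.*

*Proof.* Suppose that $q\in O_t$ favours $s$. Take a sound and complete stream for $t$ that starts with $q$. It is also sound for $s$, so by Lemma 2(i) the world $s$ never leaves the conjecture. ∎

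### 3.1 Minimal Revision Learns More without Totality

We first show that a cycle of observables leaves a successful prior no freedom to rank neighbouring worlds.

**Lemma 4.** *Let $k\geq3$, let $v_0,\dots,v_{k-1}$ be distinct worlds, and let $r_0,\dots,r_{k-1}$ be distinct finite observables, with indices modulo $k$. Suppose that each $v_i$ satisfies $r_i$, $r_{i+1}$ and at most one further observable, which then includes $r_i\cup r_{i+1}$. If $\preceq$ identifies every $v_i$, then $v_i\in m(r_i)\cap m(r_{i+1})$ for all $i$.*

*Proof.* By symmetry, it suffices to refute $v_i\notin m(r_i)$. Consider the stream consisting of $r_i$, then the further observable of $v_i$ if there is one, and then $r_{i+1}$ forever. Since $r_i$ is finite, $m(r_i)\neq\emptyset$, so the further observable is blocked. By Lemma 2, identification of $v_i$ requires $m(r_{i+1})=\{v_i\}$.

As $r_{i+1}$ is finite and contains $v_{i+1}$, we get $v_i\prec v_{i+1}$, and so $v_{i+1}\notin m(r_{i+1})$. Repeating the argument around the cycle gives $v_i\prec v_i$, a contradiction. ∎

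**Theorem 1.** *There is a space with eight worlds that has an appropriate prior with exactly one strict comparison, but no appropriate total prior.*

*Proof.* The worlds are $e_0,\dots,e_6$ and $s$. The observables are

$$
\begin{aligned}
&r_0=\{e_6,e_0,s\},\quad r_1=\{e_0,e_1,s\},\quad r_2=\{e_1,e_2\},\quad r_3=\{e_2,e_3,s\},\\
&r_4=\{e_3,e_4\},\quad r_5=\{e_4,e_5,s\},\quad r_6=\{e_5,e_6\}.
\end{aligned}
$$

[A non-total prior succeeds] Let $e_0\prec s$ be the only comparison between distinct worlds. Each $e_i$ is promoted by its first observation. With indices modulo 7, we have $r_i\cap r_{i+1}=\{e_i\}$ for $i\neq0$. Also $r_0\cap r_1=\{e_0,s\}$, and neither $r_0$ nor $r_1$ favours $s$. So every $e_i$ is identified.

On a stream for $s$, the observables $r_0$ and $r_1$ can promote only $e_6,e_0,e_1$. Hence whichever of $r_3,r_5$ comes first is fresh, and it favours $s$. The other comes later, and $r_3\cap r_5=\{s\}$.

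[No total prior succeeds] Suppose that $\preceq$ is total and appropriate. By Lemma 4, both $e_{i-1}$ and $e_i$ are minimal in $r_i$. By totality they are tied, so all seven $e_i$ are tied. Since $O_{e_0}\subseteq O_s$, Lemma 3 gives $s\notin m(r_0)$. So one of the $e_i$ is more plausible than $s$, and therefore all of them are. Then no observable favours $s$, contradicting Lemma 2(ii). ∎

The agent needs a preference against $s$ at one place in the cycle. A total prior spreads that preference around the whole cycle, and $s$ can then never be promoted.

### 3.2 Total Priors Can Miss Almost Every World

In Theorem 1, totality costs a single world. We now show that it can cost nearly all of them, even if a helpful teacher selects the data.

**Definition 7.** A world $s$ is **reachable** from a prior if the conjecture equals $\{s\}$ after some data sequence that is sound for $s$.

Every identified world is reachable.

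**Lemma 5.** *Let $t$ be reachable from a total prior $\preceq$. Then some observable favours $t$. Moreover, $t\prec s$ for every $s\neq t$ with $O_t\subseteq O_s$.*

*Proof.* By Lemmas 1 and 2, the conjecture $\{t\}$ is either $\min_\preceq S$, or the intersection of some $m(p)$, where $p\in O_t$, with members of $O_t$. In both cases some observable favours $t$. If $t\prec s$ fails, then $s\preceq t$ by totality, and in both cases $s$ belongs to that conjecture as well. ∎

Our example is built on a tournament, that is, an orientation of a complete graph. We write $v\to x$ for its arcs, and $\mathrm{Out}(v)=\{x:v\to x\}$. The following lemma is a variant of Erdős's argument on random tournaments [8].

**Lemma 6.** *Let $N$ be sufficiently large, $k=\lceil10\log_2N\rceil$ and $h=\lfloor N/k\rfloor$. There are a tournament on a set $V$ of size $N$, and vertices $x(v,j,c)$ for $v\in V$, $1\le j\le h$, $c\in\{0,1\}$, such that:*

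*(i) for each $v$, the vertices $x(v,j,c)$ are $2h$ distinct members of $\mathrm{Out}(v)$;*

*(ii) each vertex equals $x(v,j,c)$ for at most $8h$ triples $(v,j,c)$;*

*(iii) each $K\subseteq V$ of size $k$ is included in a set $Z$ of size at most $3k$ such that any two distinct vertices outside $Z$ have a common out-neighbour in $K$.*

**Theorem 2.** *For infinitely many $n$ there is a space with $n$ worlds such that:*

*(i) some partial order is an appropriate prior;*

*(ii) from every total prior, only $O(\sqrt{n\log n})$ worlds are reachable, and so only that many are identified.*

*Proof.* Take the objects given by Lemma 6. The space has a world $g_x$ for each $x\in V$, and a *column* of worlds $(v,1),\dots,(v,h)$ for each $v\in V$. Thus $n=N(h+1)$. The observables are the singletons $\{g_x\}$ and the sets

$$
p(v,j,c)=\{g_x\}\ \cup\ \{(v,i):i\ge j\}\ \cup\ \{(u,i):u\in\mathrm{Out}(v)\cap\mathrm{Out}(x),\ 1\le i\le h\},
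$$

where $x=x(v,j,c)$. Note that $O_{(v,i)}\subseteq O_{(v,j)}$ when $i<j$. Point (i) will imply that distinct worlds satisfy distinct sets of observables.

[Point (i)] Put $(v,i)\prec(v,j)$ when $i<j$, and $g_x\prec(u,i)$ when $x\to u$. Make no other comparisons. This is a partial order.

Let $x=x(v,j,c)$. In $p(v,j,c)$, the world $g_x$ is more plausible than all worlds of the columns other than $v$. It is not more plausible than $(v,j)$, because $v\to x$. Hence

$$m(p(v,j,c))=\{g_x,(v,j)\}.$$

Each $g_x$ is identified, since its singleton is observable. Now consider a sound and complete stream for $(v,j)$. Apart from $p(v,j,0)$ and $p(v,j,1)$, it contains two kinds of observables:

- $p(v,i,c)$ with $i<j$. This can promote only $(v,i)$ and $g_{x(v,i,c)}$.
- $p(u,i,c)$ with $u\to v$ and $x(u,i,c)\to v$. This can promote only $(u,i)$ and $g_{x(u,i,c)}$.

None of these worlds lies in $p(v,j,0)$ or $p(v,j,1)$. For the first kind this follows from $i<j$ and the distinctness in Lemma 6(i). For the second kind it follows because $u$ and $x(u,i,c)$ are in-neighbours of $v$, whereas $p(v,j,0)$ and $p(v,j,1)$ involve only $v$ and its out-neighbours.

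So the first of $p(v,j,0),p(v,j,1)$ to occur is fresh, and it makes the conjecture $\{g_x,(v,j)\}$ for some $x$. The other occurs later and removes $g_x$. Thus $(v,j)$ is identified.

[Point (ii)] Let $\preceq$ be total, and let $b_v$ be a most plausible world of column $v$. Choose $K\subseteq V$ of size $k$ such that $b_u\preceq b_v$ whenever $u\in K$ and $v\notin K$. Take $Z$ from Lemma 6(iii).

Set aside the worlds $g_x$, the columns indexed by $Z$, and the reachable world of least index in each column. These are at most $2N+3kh$ worlds.

Let $(v,j)$ be any other reachable world, and let $j'<j$ be the largest index for which $(v,j')$ is reachable. By Lemma 5 and the choice of $K$,

$$b_u\preceq b_v\preceq(v,j')\prec(v,j)\qquad\text{for all }u\in K.$$

By Lemma 5 again, some observable $p$ favours $(v,j)$. This $p$ cannot contain $(v,j')$, so $p=p(v,i,c)$ for some $c$ and some $i$ with $j'<i\le j$. Nor can it contain any $b_u$ with $u\in K$. Therefore $v$ and $x(v,i,c)$ have no common out-neighbour in $K$. Since $v\notin Z$, we must have $x(v,i,c)\in Z$.

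Different worlds $(v,j)$ yield different triples $(v,i,c)$, because the intervals $(j',j]$ within one column are disjoint. By Lemma 6(ii), there are at most $8h|Z|\le24kh$ such triples. In total, at most $2N+27kh\le29N$ worlds are reachable. Finally, $n>N^2/k$ and $k=O(\log n)$, so $N<\sqrt{kn}=O(\sqrt{n\log n})$. ∎

How much larger could the gap be, and how far do non-total priors take minimal revision? Both questions are answered by classical arguments about union-free families of sets. Point (i) below uses Riddell's chain–antichain observation, reported in [10]. Point (ii) uses the grid of Erdős and Shelah [9, 10].

**Proposition 1.** *(i) In every space with $n$ worlds, some total prior identifies at least $\sqrt n$ worlds. (ii) For every square $n$, there is a space with $n$ worlds in which no prior, total or not, identifies more than $2\sqrt n$ worlds.*

By (i), the bound in Theorem 2 is optimal up to a factor of order $\sqrt{\log n}$. By (ii), minimal revision remains far from universal even with arbitrary preorders.

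### 3.3 What Non-Total Priors for Minimal Revision?

With a non-total prior, an observation that does not favour the actual world can promote a rival, and so block an observation that does favour it. We use this effect to encode satisfiability.

A **formula** $\varphi$ is an at most countable family of clauses over disjoint, at most countable sets of variables $X$ and $Y$. A clause is a non-empty, possibly infinite, set of literals, read as a disjunction. We assume that every variable of $X$ occurs in some clause, and that $\{w\}$ is a clause for a distinguished $w\in X$. An assignment $\beta$ to $Y$ **refutes** $\varphi$ if no assignment extending $\beta$ satisfies all the clauses.

An **occurrence** is a triple $o=(\ell,C,j)$, where $C$ is a clause, $\ell\in C$ and $j\in\{0,1\}$. Thus every clause is represented twice.

**Definition 8.** The space $\mathbf S_\varphi$ has the following observables: $q_\ell$ for each literal $\ell$; $p_{C,j}$ for each clause $C$ and $j\in\{0,1\}$; $r_o^0,r_o^1,r_o^2$ for each occurrence $o$; and $b_\ell$ and $\{d_\ell\}$ for each literal $\ell$ over $Y$. Its worlds, with the observables they satisfy, are listed below. Superscripts are read modulo 3.

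| World | Observables satisfied |
|---|---|
| $s$ | all $q_\ell$ and all $p_{C,j}$ |
| $t_x$, for $x\in X\cup Y$ | $q_x,\ q_{\neg x}$ |
| $u_o$, for $o=(\ell,C,j)$ | $q_\ell,\ p_{C,j},\ r_o^0$ |
| $v_o^i$, for $o=(\ell,C,j)$ and $i\in\{0,1,2\}$ | $r_o^i,\ r_o^{i+1},\ p_{C,j}$ |
| $z_y$, for $y\in Y$ | $q_w,\ q_{\neg w},\ b_y,\ b_{\neg y}$ |
| $d_\ell$, for a literal $\ell$ over $Y$ | $q_w,\ q_\ell,\ b_\ell,\ \{d_\ell\}$ |

Informally, a stream for $s$ makes $\ell$ true by presenting $q_\ell$ fresh. This promotes the worlds $u_o$ that block the clauses containing $\ell$. The world $t_x$ prevents both $x$ and $\neg x$ from being made true. The worlds $z_y$ and $d_\ell$ make the prior choose the value of $y$. The triangles $v_o^0,v_o^1,v_o^2$ prevent the prior from disabling $u_o$.

Given an assignment $\beta$ to $Y$, let $\preceq_\beta$ be the partial order generated by:

- $t_x\prec s$, for every variable $x$;
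- $t_w\prec z_y\prec d_\ell$, for every $y\in Y$, where $\ell$ is the literal on $y$ that $\beta$ makes true.

**Lemma 7.** *If $\beta$ refutes $\varphi$, then $\preceq_\beta$ is appropriate for $\mathbf S_\varphi$.*

*Proof.* [Worlds other than $s$] Each $d_\ell$ has its singleton as an observable. The worlds $u_o$, $v_o^i$ and $t_x$ are minimal in $S$, so their first observation promotes them. We have $q_\ell\cap r_o^0=\{u_o\}$ for $o=(\ell,C,j)$, and $r_o^i\cap r_o^{i+1}=\{v_o^i\}$. Every world of $q_x\cap q_{\neg x}$ other than $t_x$ is less plausible than $t_x$. So all these worlds are identified.

For $z_y$, let $\ell$ be the true literal on $y$. No observable of $z_y$ favours $d_\ell$, so a stream for $z_y$ never promotes $d_\ell$. When $b_\ell=\{z_y,d_\ell\}$ occurs, either it is fresh or its only promoted world is $z_y$. In both cases the conjecture becomes $\{z_y\}$ and stays so.

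[The world $s$] The observables favouring $s$ are exactly the $p_{C,j}$. Moreover,

$$p_{C,j}\cap m(q_\ell)\neq\emptyset\quad\text{iff}\quad\ell\in C.\tag{1}$$

Fix a sound and complete stream for $s$. Suppose first that no $p_{C,j}$ occurs fresh, and let $E$ be the set of literals $\ell$ for which $q_\ell$ occurs fresh. Every $p_{C,j}$ is blocked when it occurs, so by (1) the set $E$ meets every clause. In particular, $w\in E$.

Distinct observables that both occur fresh have disjoint sets of minimal worlds. Since $t_x\in m(q_x)\cap m(q_{\neg x})$, the set $E$ contains no complementary pair. If $\ell$ is a literal over $Y$ that is false under $\beta$, then $d_\ell\in m(q_w)\cap m(q_\ell)$, so $\ell\notin E$. Hence $\beta$ extends to an assignment that makes all of $E$ true. That assignment satisfies $\varphi$, a contradiction.

So consider the first fresh occurrence of some $p_{C,j}$. Up to that point only observables $q_\ell$ have been fresh. By (1), $p_{C,1-j}$ has not been blocked either, so it has not yet occurred. It therefore occurs later, and $p_{C,0}\cap p_{C,1}=\{s\}$. By Lemma 2(i), the conjecture converges to $\{s\}$. ∎

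**Lemma 8.** *If some prior is appropriate for $\mathbf S_\varphi$, then some assignment to $Y$ refutes $\varphi$.*

*Proof.* Let $\preceq$ be appropriate. We first derive three constraints on it.

[(a) No $q_\ell$ favours $s$, and neither $q_w$ nor $q_{\neg w}$ favours any $z_y$] This follows from Lemma 3, since $O_{t_x}\subseteq O_s$ and $O_{t_w}\subseteq O_{z_y}$.

[(b) $u_o\in m(q_\ell)$ for every $o=(\ell,C,j)$] The three observables $r_o^i$ are finite and included in $p_{C,j}$. So Lemma 4 gives $v_o^0\in m(r_o^0)$. Suppose that $u_o\notin m(q_\ell)$, and consider the stream $q_\ell,r_o^0,p_{C,j},p_{C,j},\dots$ for $u_o$. If $r_o^0$ is fresh, then $v_o^0$ enters the conjecture and never leaves it. If $r_o^0$ is blocked, then so is $p_{C,j}$, and $u_o$ is never promoted. In both cases $u_o$ is not identified.

[(c) For each $y\in Y$, at least one of $d_y,d_{\neg y}$ lies outside $m(q_w)$] Otherwise, a stream for $z_y$ that starts with $q_w$ blocks both $b_y$ and $b_{\neg y}$. By (a), the other observables of $z_y$ do not favour it. So $z_y$ is not identified.

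Using (c), choose $\beta$ so that $d_\ell\notin m(q_w)$ for every literal $\ell$ that $\beta$ makes true. Suppose that some extension of $\beta$ satisfies $\varphi$. Under this extension $w$ is true. Take a sound and complete stream for $s$ that starts with $q_w$ and in which:

- each $q_\ell$ with $\ell$ false is preceded by the observable of the opposite literal;
- each $p_{C,j}$ is preceded by $q_\ell$ for some true $\ell\in C$.

Such a stream is obtained from any enumeration of $O_s$ by putting $q_w$ first and inserting the required observable in front of each entry.

We show by induction along the stream that $q_\ell$ is fresh at its first occurrence whenever $\ell$ is true, and that every occurrence of a $p_{C,j}$ is blocked. The initial $q_w$ is fresh.

Consider the first occurrence of $q_\ell$ for another true literal $\ell$. By the inductive hypothesis, $P$ is a union of sets $m(q_{\ell'})$ for earlier observables $q_{\ell'}$. Each such $\ell'$ is on a different variable from $\ell$. Thus $q_\ell\cap q_{\ell'}=\{s\}$, except that the intersection is $\{s,d_\ell\}$ when $\ell'=w$ and $\ell$ is over $Y$. By (a) and the choice of $\beta$, these worlds do not belong to $m(q_{\ell'})$. So $q_\ell$ is fresh.

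Next consider an occurrence of $p_{C,j}$. Some $q_\ell$ with $\ell\in C$ has already occurred fresh. By (b) it promoted $u_{(\ell,C,j)}$, so $p_{C,j}$ is blocked.

Together with (a), this shows that no observable favouring $s$ occurs fresh. By Lemma 2(ii), $s$ is not identified, a contradiction. Hence $\beta$ refutes $\varphi$. ∎

The spaces $\mathbf S_\varphi$ are easy to learn by other means. Every world other than the $t_x$ is the only member of an intersection of at most two observables. So a learner can abstain until the data leave a single world, or contain both $q_x$ and $q_{\neg x}$ for some $x$. In the latter case she conjectures $t_x$ until the data leave a single world. She identifies $\mathbf S_\varphi$ with **at most one mind change**, that is, she replaces a conjectured world at most once.

### 3.4 No Tell-Tales for Non-Total Priors

We consider two problems. *Verification* asks whether a given prior is appropriate for a given space. *Existence* asks whether a given space has an appropriate prior. In both, priors are arbitrary preorders. A finite space is given by its table of worlds and observables.

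**Theorem 3.** *On finite spaces, Verification is coNP-complete and Existence is $\Sigma_2^p$-complete. Both lower bounds hold for spaces learnable with one mind change. The first holds even for priors with exactly one non-minimal world.*

*Proof.* The upper bounds are proved in the Appendix. For finite $\varphi$, the space $\mathbf S_\varphi$ can be constructed in polynomial time. Our assumptions on formulas are harmless, since we can discard unused variables and add a new variable $w$ with the clause $\{w\}$.

Deciding whether some assignment to $Y$ refutes a finite $\varphi$ is the standard $\Sigma_2^p$-complete problem [17]. By Lemmas 7 and 8, it reduces to Existence.

If $Y=\emptyset$, the same lemmas show that $\preceq_\emptyset$ is appropriate for $\mathbf S_\varphi$ iff $\varphi$ is unsatisfiable. The only non-minimal world of $\preceq_\emptyset$ is $s$. ∎

By contrast, [2, Th. 3] gives a polynomial-time test for total priors on finite spaces.

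For countable spaces, we name worlds and observables by natural numbers. A space is coded by the two sets of names and the membership relation, and a prior by one more relation. Codes are thus points of Cantor space. Completeness below refers to continuous reductions [13].

**Theorem 4.** *On countable spaces, Verification is $\mathbf\Pi^1_1$-complete and Existence is $\mathbf\Sigma^1_2$-complete. Both lower bounds hold for spaces learnable with one mind change. The first holds even for priors with exactly one non-minimal world.*

*Proof.* The upper bounds are proved in the Appendix. Let $A\subseteq2^{\mathbb N}$ be $\mathbf\Sigma^1_2$. By the usual tree representation [13], there is a tree $T$ on $2\times2\times\mathbb N$ such that

$$\alpha\in A\iff\exists\beta\in2^{\mathbb N}\ \forall\gamma\in\mathbb N^{\mathbb N}\ \exists n\ \ (\alpha|n,\beta|n,\gamma|n)\notin T.$$

Let $Y=\{y_i:i\in\mathbb N\}$ and $X=\{x_\rho:\rho\in\mathbb N^{<\mathbb N}\}$, and let $w=x_\epsilon$, where $\epsilon$ is the empty sequence. The formula $\varphi_\alpha$ has the following clauses:

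1. $\{x_\epsilon\}$;
2. $\{\neg x_\rho\}\cup\{x_{\rho*k}:k\in\mathbb N\}$, for each $\rho$;
3. for each $\rho$ of length $n$ and each $\tau\in2^n$ with $(\alpha|n,\tau,\rho)\notin T$, the clause consisting of $\neg x_\rho$ and the literals expressing $y_i\neq\tau(i)$ for $i<n$.

Regard $\beta\in2^{\mathbb N}$ as an assignment to $Y$. If an extension of $\beta$ satisfies $\varphi_\alpha$, then clauses 1 and 2 yield a $\gamma$ such that every $x_{\gamma|n}$ is true. Clauses 3 then give $(\alpha|n,\beta|n,\gamma|n)\in T$ for all $n$. Conversely, given such a $\gamma$, we satisfy $\varphi_\alpha$ by making exactly the variables $x_{\gamma|n}$ of $X$ true.

So $\alpha\in A$ iff some $\beta$ refutes $\varphi_\alpha$. By Lemmas 7 and 8, this holds iff $\mathbf S_{\varphi_\alpha}$ has an appropriate prior. Fix names for all potential worlds and observables in advance. The presence of each clause depends on finitely many bits of $\alpha$, so the map $\alpha\mapsto\mathbf S_{\varphi_\alpha}$ is continuous.

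If $A$ is $\mathbf\Pi^1_1$, use a tree on $2\times\mathbb N$ and omit $\beta$, $\tau$ and $Y$. Then $\alpha\in A$ iff $\varphi_\alpha$ is unsatisfiable, which holds iff $\preceq_\emptyset$ is appropriate for $\mathbf S_{\varphi_\alpha}$. ∎

The bound of one mind change cannot be lowered. Spaces learnable with no mind change are finitely identifiable, and those always have an appropriate prior [2, Th. 1].

We can now say precisely which kind of characterisation is ruled out. The following format goes back to Angluin [1], and covers both characterisations of priors in [2].

**Definition 9.** A **tell-tale criterion** is a condition of the form: for every $s\in S$ there is a finite $F_s\subseteq O_s$ such that $\Psi(\mathbf S,\preceq,s,F_s)$. It is **Borel** if $\Psi$ is Borel, and **efficient** if $\Psi$ is decidable in polynomial time on finite spaces.

For example, $\Psi$ is Borel whenever it is built from membership and $\preceq$ by quantifying over worlds, observables, and finite sets or sequences of these.

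**Corollary 1.** *No Borel tell-tale criterion characterises the preorders appropriate for **mini** on countable spaces. Unless NP = coNP, no efficient tell-tale criterion characterises them on finite spaces. Both statements hold already for priors with exactly one non-minimal world.*

*Proof.* A Borel criterion defines a Borel set, since its outer quantifiers range over countable sets. The reduction in Theorem 4 would then make every $\mathbf\Pi^1_1$ set Borel, which is false. An efficient criterion defines a problem in NP, with the sets $F_s$ as a certificate. Theorem 3 would then give coNP $\subseteq$ NP. ∎

## 4 Does Totality Matter for Stronger Methods?

Conditioning (**cond**) deletes the worlds that contradict an observation. Lexicographic upgrade (**lex**) moves all the worlds that satisfy it ahead of the others. Both learn every learnable space from some total prior [4], so non-total priors cannot enlarge what they learn.

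The two methods have the same appropriate preorders, and a Borel tell-tale criterion describes them [2, Th. 4]. On a finite space, conditioning on a sound and complete stream for $s$ eventually leaves exactly the worlds in $\bigcap O_s$. So a preorder is appropriate iff $\min_\preceq\bigcap O_s=\{s\}$ for all $s$. Ranking worlds by increasing $|O_s|$ always meets this condition.

On countable spaces, Existence for these methods amounts to learnability. This holds iff each $s$ has a finite $D\subseteq O_s$ such that $D\subseteq O_t\subseteq O_s$ implies $t=s$ [1, 4], which is a Borel condition. The table sets these known facts beside our results.

| With arbitrary preorders | **cond** and **lex** | **mini** |
|---|---|---|
| More spaces learned than with total priors | no | yes |
| Verification, finite spaces | in P | coNP-complete |
| Existence, finite spaces | always true | $\Sigma^p_2$-complete |
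| Verification, countable spaces | Borel | $\mathbf\Pi^1_1$-complete |
| Existence, countable spaces | Borel | $\mathbf\Sigma^1_2$-complete |

## 5 Conclusion

Leaving worlds incomparable strictly increases the learning power of minimal revision on sound and complete data (Theorem 1). On finite spaces, it can raise the number of identified worlds from $O(\sqrt{n\log n})$ to $n$, which is close to the largest possible gain (Theorem 2 and Proposition 1). The successful priors then become hard both to recognise and to find (Theorems 3 and 4). In particular, the tell-tale characterisation of [2] for minimal revision cannot be extended to arbitrary preorders by any Borel criterion, nor by an efficient one on finite spaces unless NP = coNP (Corollary 1).

Some questions remain. Is the logarithmic factor in Theorem 2 necessary? Our finite examples rely on positive data, as they must, since finite negation-closed spaces are learnable from a total prior [2, Cor. 1]. Do non-total priors help on infinite negation-closed spaces? Finally, the prior in Theorem 1 is an interval order, in the strict sense of the term, and such orders have their own revision theory [6]. How large a gap can interval orders alone produce?

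## References

[1] D. Angluin (1980): Inductive inference of formal languages from positive data. *Information and Control* 45(2), 117–135.

[2] E. Baccini, Z. Christoff, N. Gierasimczuk & R. Verbrugge (2025): Who is afraid of minimal revision? *TARK 2025*. arXiv:2511.22386.

[3] A. Baltag, N. Gierasimczuk & S. Smets (2016): On the solvability of inductive problems: A study in epistemic topology. arXiv:1606.07518.

[4] A. Baltag, N. Gierasimczuk & S. Smets (2019): Truth-tracking by belief revision. *Studia Logica* 107(5), 917–947.

[5] A. Beros (2013): Learning theory in the arithmetic hierarchy. arXiv:1302.7069.

[6] R. Booth & I. Varzinczak (2026): Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156.

[7] C. Boutilier (1996): Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic* 25(3), 263–305.

[8] P. Erdős (1963): On a problem in graph theory. *Mathematical Gazette* 47, 220–223.

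[9] P. Erdős & S. Shelah (1972): On a problem of Moser and Hanson. In: *Graph Theory and Applications*, Lecture Notes in Mathematics 303, Springer, 75–79.

[10] J. Fox, C. Lee & B. Sudakov (2010): Maximum union-free subfamilies. arXiv:1012.3127.

[11] E. M. Gold (1967): Language identification in the limit. *Information and Control* 10(5), 447–474.

[12] H. Katsuno & A. O. Mendelzon (1991): Propositional knowledge base revision and minimal change. *Artificial Intelligence* 52(3), 263–294.

[13] A. S. Kechris (1995): *Classical Descriptive Set Theory*. Springer.

[14] K. T. Kelly (1999): Iterated belief revision, reliability, and inductive amnesia. *Erkenntnis* 50.

[15] P. Liberatore (2025): Forgetting in short and heterogeneous sequences of belief revisions. arXiv:2504.13986.

[16] J. Ma, S. Benferhat & W. Liu (2012): Revision over partial pre-orders: A postulational study. *SUM 2012*.

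[17] L. J. Stockmeyer (1976): The polynomial-time hierarchy. *Theoretical Computer Science* 3(1), 1–22.

## Appendix

### Proof of Lemma 6

Orient each pair of vertices independently and uniformly at random. By Hoeffding's inequality and a union bound, with probability tending to 1 every vertex has out-degree at least $N/3$.

[Point (iii)] Fix $K$ of size $k$. Call a pair of vertices outside $K$ *bad* if it has no common out-neighbour in $K$. Since $(3/4)^{10}<1/16$, a given pair is bad with probability $(3/4)^k\le N^{-4}$. These events are independent for disjoint pairs. So the probability that some $K$ has $k$ disjoint bad pairs is at most

$$N^k\cdot N^{2k}\cdot N^{-4k}=N^{-k}.$$

Fix a tournament with all out-degrees at least $N/3$ in which no $K$ has $k$ disjoint bad pairs. Given $K$, let $Z$ consist of $K$ and the vertices of a maximal family of disjoint bad pairs. Then $|Z|\le3k$, and by maximality no bad pair avoids $Z$.

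[Points (i) and (ii)] Treat the vertices $v$ one at a time. At most $2hN$ choices are made in total, so at any stage at most $N/4$ vertices have been chosen $8h$ times. Hence $v$ has at least $N/3-N/4=N/12$ out-neighbours that have been chosen fewer than $8h$ times. For large $N$ we have $k\ge24$, so $N/12\ge2h$. Choose $2h$ distinct such out-neighbours as the vertices $x(v,j,c)$. ∎

### Proof of Proposition 1

[Point (i)] Order the worlds by inclusion of the sets $O_s$. By Dilworth's theorem, there is a chain or an antichain of size at least $\sqrt n$.

Given an antichain $A$, tie its worlds and rank them strictly ahead of all other worlds, which are also tied. On a sound and complete stream for $s\in A$, the first observation promotes $s$ and only worlds of $A$. Every other world of $A$ fails some observable of $s$, and is eventually removed from the conjecture. So $s$ is identified.

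Given a chain $O_{s_1}\subsetneq\dots\subsetneq O_{s_r}$, put $s_1\prec\dots\prec s_r$, followed by all other worlds, tied. Each observable $p$ of $s_i$ has $m(p)=\{s_l\}$ for some $l\le i$. Choose $p\in O_{s_i}\setminus O_{s_{i-1}}$, or any $p\in O_{s_1}$ if $i=1$. When $p$ occurs in a stream for $s_i$, either $s_i$ has already been promoted alone, or $p$ is fresh and promotes it alone. By Lemma 2(i), $s_i$ is identified.

[Point (ii)] Let $n=k^2$ and $S=\{1,\dots,k\}^2$. The observables are the sets $\{(i,j):i\ge a\}$ and $\{(i,j):j\ge a\}$, for $1\le a\le k$.

Suppose that a prior identifies both $(i',j)$ and $(i,j')$, where $i'<i$ and $j'<j$. Then $O_{(i,j)}=O_{(i',j)}\cup O_{(i,j')}$. By Lemma 3, no observable favours $(i,j)$, so by Lemma 2(ii) it is not identified. Hence every identified world is the first identified world of its row or of its column. There are at most $2k$ such worlds. ∎

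### Proof of the Upper Bounds in Theorems 3 and 4

[Finite spaces] We claim that $\preceq$ identifies $s$ iff the conjecture is $\{s\}$ after every enumeration of $O_s$ without repetitions.

[⇒] Extend such an enumeration to a stream by repeating its last entry. The repetitions do not change the conjecture, which must therefore already be $\{s\}$.

[⇐] Given a sound and complete stream for $s$, let $\sigma$ list its first occurrences in order. In a finite space, an observable of $s$ is blocked at every occurrence after its first. So the stream and $\sigma$ have the same fresh entries. Since the conjecture after $\sigma$ is $\{s\}$, one of these entries, say $p$, favours $s$, and the later entries of $\sigma$ cut $m(p)$ down to $\{s\}$. Those entries also follow $p$ in the stream. By Lemma 2(i), the conjectures on the stream converge to $\{s\}$.

Thus a world and an enumeration of its observables form a certificate of failure that can be checked in polynomial time. Verification is in coNP. Guessing the prior first puts Existence in $\Sigma_2^p$.

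[Countable spaces] Being the code of a space with a preorder is a Borel condition. For each fixed data sequence, the revised preorder is a Borel function of the code, by induction on the length of the sequence. Hence the condition "the stream is sound and complete for $s$, and its conjectures do not converge to $\{s\}$" is Borel in the code, the world and the stream. A prior is appropriate iff no world and stream satisfy this condition. So Verification is $\mathbf\Pi^1_1$, and an existential quantifier over priors makes Existence $\mathbf\Sigma^1_2$. ∎
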